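# The Price of Permuting Functional Matched Pairs with Missingness in a Single Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

When curves are missing in only one arm of a matched-pairs design, the unpaired curves cannot be permuted against anything. We ask how much of their information a permutation test can nevertheless use. For Gaussian curves of growing effective dimension, we determine the maximin local power of the class of all permutation tests. Against a known direction, the unpaired curves are useless. Against alternatives separated in the supremum norm, and under weak correlation along the curve, permutation tests are fully efficient. For the integrated squared difference, the answer lies strictly between these extremes, and the sharp constant is given by an operator Lyapunov equation. With a common within-pair correlation $\rho$ and a missing fraction $\kappa_2$, the best possible efficiency is $\sqrt{1-w^2}$, where $w=\kappa_2(1-\rho)/2$. Complete-case analysis has efficiency $1-w$. A sign-flip test without tuning parameters attains the bound. The remaining loss is specific to permutation, since another test keeps its level in finite samples and is fully efficient. In the same regime, the sign-flip test is more efficient than the existing integral bootstrap test of analysis-of-variance type for every $w$.

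**Keywords:** Conditional Tests, Finite-Sample Validity, Lyapunov Equation, Maximin Power, Sign Flips.

## 1 Introduction and Motivation

Permutation tests are attractive for paired curves because they keep their level at every sample size if the two members of a pair are exchangeable. In classical designs this guarantee is essentially free. Every similar test is a permutation test (Lehmann & Stein, 1949), and permutation tests match their parametric counterparts asymptotically (Hoeffding, 1952). They also attain minimax rates in many nonparametric problems (Kim et al., 2022).

For complete functional pairs, Smaga (2020) developed permutation tests of integral and supremum type. If scalar observations are missing in both arms, the unpaired observations can be reassigned between the arms (Maritz, 1995; Amro & Pauly, 2017). Heß and Schmidt (2026) combine this idea with optimal weights. No such reassignment is possible if only one arm is affected, as with dropout after baseline. For that case, Amro et al. (2021) proposed asymptotic bootstrap tests. Baumeister, Pauly and Smaga (2026), henceforth BPS, extended them to curves. The permutation benchmarks of BPS discard or impute the incomplete pairs, and their outlook mentions permutation methods as a topic for further work.

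We study the limits of all such methods: *how much power can any permutation test gain from curves that it cannot move?* The answer depends on the alternatives.

- If the direction of the mean difference is known, nothing is gained.
- For $L^2$-separated alternatives, a definite part of the possible gain is realized. We compute it without requiring the covariance operators to commute.
- For alternatives separated in the supremum norm, the whole gain is realized to first order.

The reason is that the unpaired curves can tell a permutation test where to look, although the evidence must come from the pairs.

Several of our tools are classical. Power envelopes for tests that condition on an informative statistic are known from instrumental variable regression (Moreira, 2003; Andrews et al., 2006). Sharp detection constants are commonly derived from least favourable priors (Ingster & Suslina, 2003). We also use data splitting (Cox, 1975) and the idea of Romano and Wolf (2000) of making an asymptotic procedure valid through a vanishing correction. To our knowledge, the envelope for the present design and its Lyapunov form are new.

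Section 2 sets out the model. Section 3 introduces the tests and gives the main results. Section 4 compares efficiencies, and Section 5 discusses the scope of the findings. All proofs are in Appendix A.

## 2 A Model for Permuting Incomplete Functional Pairs

Let $C=C[0,1]$, and let $\mathbf X=(\eta_1+e_1,\eta_2+e_2)$ be a random element of $C\times C$ with centred errors $e_1,e_2$. The data $\mathbf x$ consist of $n_1$ copies $(x^{(c)}_{1j},x^{(c)}_{2j})$ of $\mathbf X$ and $n_2$ copies $x^{(m)}_{1j}$ of its first component, all independent. We take $n_i=\kappa_in$ with fixed $\kappa_i>0$ and $\kappa_1+\kappa_2=1$. The hypothesis is $\mathcal H_0:\eta_1=\eta_2$. Local alternatives have the form
$$\eta_i=\eta+h_i/\sqrt n,\qquad h=h_1-h_2,\qquad \eta,h_1,h_2\in C.\tag{1}$$

Write $\gamma_1,\gamma_2,\gamma_{12}$ for the covariance and cross-covariance functions. We identify kernels with their integral operators on $L^2=L^2[0,1]$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm and $\preceq$ the usual order. We fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha)$.

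**Assumptions.**

- **(A1)** The errors satisfy the central limit theorem in $C\times C$. Moreover, $\mathrm E\|e_i\|_\infty^2<\infty$ and $\operatorname{Var}(e_1(t)-e_2(t))>0$ for all $t$.
- **(A2)** $\gamma_1=\gamma_2=:\gamma$ and $\gamma_{12}(s,t)=\gamma_{12}(t,s)$.
- **(A3)** The operator $\gamma-\gamma_{12}$ is injective.

The assumptions of BPS imply (A1), and exchangeable errors satisfy (A2). We speak of the *proportional model* if $\gamma_{12}=\rho\gamma$ for some $\rho\in(-1,1)$. This is the form of dependence in the Gaussian simulations of BPS.

A test is *valid* if its level is at most $\alpha$, at the given sample sizes, under every exchangeable law of $\mathbf X$. Let $G$ be the group generated by swaps within pairs, reorderings of the pairs and reorderings of the unpaired curves. A *permutation test* is any measurable $\varphi$ with values in $[0,1]$ such that
$$|G|^{-1}\sum_{g\in G}\varphi(g\mathbf x)\le\alpha\quad\text{for all }\mathbf x.\tag{2}$$
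Permutation tests are valid. The definition allows any statistic and any studentization. It also covers every exact way of resampling the data set.

**Proposition 1.** *Suppose a Markov kernel produces data sets $\mathbf x^1,\dots,\mathbf x^J$ from $\mathbf x$, and $(\mathbf x,\mathbf x^1,\dots,\mathbf x^J)$ is exchangeable under every exchangeable law of $\mathbf X$. Then, for every $\mathbf x$, all resamples lie in the orbit $G\mathbf x$ almost surely. For every statistic $T$, rejecting when $1+\#\{k:T(\mathbf x^k)\ge T(\mathbf x)\}\le\alpha(J+1)$ is a permutation test.*

## 3 Statistical Methodology

Put $d_j=x^{(c)}_{1j}-x^{(c)}_{2j}$ and $s_j=x^{(c)}_{1j}+x^{(c)}_{2j}$, and denote sample means by bars. Both
$$\hat\delta_1=\bar d\qquad\text{and}\qquad\hat\delta_2=2\bar x^{(m)}_1-\bar s$$
are unbiased for $\eta_1-\eta_2$. Under (A2) they are uncorrelated, and $\sqrt n\hat\delta_1$ and $\sqrt n\hat\delta_2$ have covariances
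$$\Sigma_1=\frac{2(\gamma-\gamma_{12})}{\kappa_1},\qquad \Sigma_2=\frac{2(\gamma+\gamma_{12})}{\kappa_1}+\frac{4\gamma}{\kappa_2}.\tag{3}$$
The second estimator is informative, yet it is constant on the orbits of $G$.

For $p\in\{2,\infty\}$ define
$$T_{n,p}=\sqrt n\,\big\|(1-\hat w)\hat\delta_1+\hat w\hat\delta_2\big\|_p,\qquad
\hat w=\frac{\kappa_2\sum_j\|d_j\|_2^2}{\sum_j\|d_j\|_2^2+\sum_j\|s_j-\bar s\|_2^2},$$
with $0/0=0$. The weight is $G$-invariant. In the proportional model it converges to the inverse-variance weight
$$w=w(\rho)=\kappa_2(1-\rho)/2.$$
To calibrate $T_{n,p}$, replace $\hat\delta_1$ by $n_1^{-1}\sum_j\epsilon_jd_j$ with independent uniform signs $\epsilon_j$, keeping $\hat w$ and $\hat\delta_2$ fixed. The test $\varphi_{n,p}$ rejects if $T_{n,p}$ exceeds the $(1-\alpha)$-quantile of these values.

If (A2) is in doubt, a safeguard can be added. Define
$$\hat K=\frac1{n_1}\sum_jd_j\otimes(s_j-\bar s),\qquad v_n=\frac1{n_1^2}\sum_j\|d_j\|_2^2\|s_j-\bar s\|_2^2 .$$
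For $n>\alpha^{-2}$, let $\tilde\varphi_{n,p}$ equal a bootstrap test of BPS if $\|\hat K\|_{HS}^2>\sqrt n\,v_n+n^{-1/2}$. Otherwise let it equal $\varphi_{n,p}$ at level $\alpha-n^{-1/2}$.

**Theorem 2.** *Both $\varphi_{n,p}$ and $\tilde\varphi_{n,p}$ are permutation tests.*

1. *Under (A1) and (A2), $\varphi_{n,p}$ has limiting rejection probability $\alpha$ under $\mathcal H_0$ and $1$ under fixed alternatives.*
2. *Under the assumptions of BPS and $\mathrm E\|e_i\|_2^4<\infty$, the same holds for $\tilde\varphi_{n,p}$ without (A2). If (A2) holds, the two tests have the same limiting power under (1).*

### 3.1 The power envelope

From now on assume (A1)–(A3). By (3), $\Sigma_1\preceq(\kappa_2/\kappa_1)\Sigma_2$. The factorization lemma of Douglas (1966) therefore gives a unique operator $F$ with
$$\Sigma_1^{1/2}=\Sigma_2^{1/2}F,\qquad \|F\|^2\le\kappa_2/\kappa_1 .$$
The operator $R=F^*F$ measures the information in $\hat\delta_2$ relative to that in $\hat\delta_1$. The best linear combination of the two estimators has covariance
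$$\Sigma_*=\Sigma_1^{1/2}(I+R)^{-1}\Sigma_1^{1/2}.$$
The Lyapunov equation
$$A+RA+AR=\Sigma_1\tag{4}$$
has the positive trace-class solution $A=\int_0^\infty e^{-u}e^{-uR}\Sigma_1e^{-uR}\,du$. We define
$$\Lambda_c=\|\Sigma_1\|_{HS},\qquad\Lambda_\pi=\{\operatorname{tr}(A\Sigma_1)\}^{1/2},\qquad\Lambda_*=\|\Sigma_*\|_{HS}.$$

Fix $\eta$ and a Gaussian error law. For $\Theta\subset C$, the maximin local power of permutation tests is
$$\mathcal M^\pi(\Theta)=\sup_{(\varphi_n)}\ \inf_{h_1-h_2\in\Theta}\ \liminf_{n\to\infty}\mathrm E\varphi_n .$$
The expectation is taken under (1). The supremum runs over all sequences of permutation tests, including those tailored to the error law. Define $\mathcal M^*(\Theta)$ in the same way, with valid tests in place of permutation tests.

Sharp constants emerge when the curves have many effective degrees of freedom. We therefore consider Gaussian error laws indexed by $L\to\infty$, suppress the index, and impose a condition familiar from high-dimensional testing (cf. Chen & Qin, 2010):
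$$\|\Sigma_1\|/\|\Sigma_1\|_{HS}\to0.\tag{5}$$

**Theorem 3.** *Under (5), for every $a>0$,*
$$\mathcal M^\pi\big(\|h\|_2^2\ge\sqrt2\,a\Lambda_\pi\big)\to\Phi(a-z),\qquad
\mathcal M^*\big(\|h\|_2^2\ge\sqrt2\,a\Lambda_*\big)\to\Phi(a-z).$$
*In the proportional model, $\varphi_{n,2}$ attains the first limit.*

The upper bounds are proved at each finite $n$, with a remainder that does not depend on $n$. The attaining tests have the same limiting power for all exchangeable errors that satisfy (A1) and have the given covariance. The test attaining the second limit keeps its level whenever the two arms have equal marginal laws.

Since $\|h\|_2^2=n\|\eta_1-\eta_2\|_2^2$, the ratio $\Lambda_*/\Lambda_\pi$ is a relative efficiency in terms of sample size.

**Corollary 4.** *We always have $\Lambda_*<\Lambda_\pi<\Lambda_c$. If $\rho_-\gamma\preceq\gamma_{12}\preceq\rho_+\gamma$ with $\rho_\pm\in[-1,1]$, then*
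$$\sqrt{1-w(\rho_-)^2}\ \le\ \Lambda_*/\Lambda_\pi\ \le\ \sqrt{1-w(\rho_+)^2}.$$
*In the proportional model, $\Lambda_*/\Lambda_\pi=\sqrt{1-w^2}$ and $\Lambda_*/\Lambda_c=1-w$.*

In particular, if $\gamma_{12}\succeq0$, the efficiency is at least $\sqrt3/2$, however many curves are missing. The next result shows that both extremes occur for other classes of alternatives. Let $Z_*$ be a centred Gaussian process with covariance $\Sigma_*$, and put $m_*=\mathrm E\|Z_*\|_\infty$.

**Theorem 5.**

1. *For a fixed Gaussian law and $h=\Sigma_1^{1/2}\vartheta$ with $0\ne\vartheta\in L^2$, we have $\mathcal M^\pi(\{h\})=\Phi(\|\vartheta\|_2-z)$. Tests that ignore the unpaired curves come arbitrarily close to this value.*
2. *Suppose $\Sigma_*(t,t)\le1$ for all $t$, and there are points $t_1,\dots,t_N$, with $N\to\infty$ as $L\to\infty$, such that*
$$\Sigma_*(t_i,t_i)=1,\qquad\max_{i\ne j}|\Sigma_*(t_i,t_j)|\log N\to0,\qquad m_*\sim\sqrt{2\log N}.$$
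*For $\Theta=\{\|h\|_\infty\ge bm_*\}$, both $\mathcal M^\pi(\Theta)$ and $\mathcal M^*(\Theta)$ tend to $\alpha$ if $0<b<1$, and to $1$ if $b>1$. In the proportional model, $\varphi_{n,\infty}$ attains the latter limit.*

The proportional model with $\Sigma_*(s,t)=e^{-L|s-t|}$ satisfies the conditions of Theorems 3 and 5. One can take $N=\lfloor L/\log L\rfloor$ equidistant points.

## 4 Efficiency Comparison

The integral statistics of BPS are quadratic forms in $(\hat\delta_1,(\hat\delta_1+\hat\delta_2)/2)$. As in that paper, $I_W$, $I_A$ and $I_M$ denote the bootstrap tests of Wald, ANOVA and modified ANOVA type. By the complete-case test we mean $\varphi_{n,2}$ with $\hat w$ replaced by $0$.

**Proposition 6.** *Consider the proportional model with constant $\gamma(t,t)$, under (5) and the assumptions of BPS. Let $\|h\|_2^2=\sqrt2\,a\Lambda_*$. As $n\to\infty$ and then $L\to\infty$, each test in Table 1 has limiting power $\Phi(\mathrm{eff}\cdot a-z)$. The test $\varphi_{n,2}$ is more efficient than $I_A$ for all $w$, and more efficient than $I_W$ for $w<1/\sqrt2$.*

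**Table 1.** Efficiencies relative to the best valid test.

| Test | eff | $w=0.1$ | $0.3$ | $0.5$ | $0.7$ |
|---|---|---|---|---|---|
| Complete-case | $1-w$ | 0.900 | 0.700 | 0.500 | 0.300 |
| $I_W$ | $1/\sqrt2$ | 0.707 | 0.707 | 0.707 | 0.707 |
| $I_A$ | $8w(1-w)/\sqrt{1+24w^2}$ | 0.647 | 0.945 | 0.756 | 0.470 |
| $I_M$ | $(1-w)(1+4w)/\sqrt{2+2w}$ | 0.849 | 0.955 | 0.866 | 0.618 |
| $\varphi_{n,2}$ | $\sqrt{1-w^2}$ | 0.995 | 0.954 | 0.866 | 0.714 |

**Concluding Recommendation.** The missing rates and correlations simulated by BPS correspond to $w\le0.7$. In this range $\varphi_{n,2}$ is the best of the five tests or close to it, and it is valid in finite samples. Its validity requires only that the complete pairs are exchangeable and independent of the unpaired curves. It therefore persists if the unpaired curves come from a different population, a possibility that BPS raise for their imaging data.

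## 5 Conclusions

Single-arm missingness is a natural design in which permutation tests are strictly less efficient than other finite-sample valid tests. For $L^2$-separated alternatives, equation (4) gives the exact loss. In the proportional model, complete-case analysis loses a fraction $w$ of the sample, whereas the best permutation test loses about $w^2/2$ for small $w$. For the supremum norm there is no first-order loss.

The sharp constants refer to Gaussian errors and growing effective dimension, and we make no claim about power in small samples. Outside the proportional model, the attaining permutation tests use the covariance to choose their statistic, although their validity does not depend on that choice. The fully efficient valid test also uses the covariance and serves as an existence result. Data-driven versions of these tests remain to be found.

## A Proofs and Mathematical Theory

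### A.1 Auxiliary results

Let $Z_1,Z_1',Z_2$ be independent centred Gaussian elements of $C$ with covariances $\Sigma_1,\Sigma_1,\Sigma_2$.

**Lemma 7.** *Assume (A1), (A2) and (1). Let $f:C\times C\to\mathbb R$ be continuous, and suppose $f(y+Z_1,u)$ has no atoms for any $y,u$. Let $q(u)$ be the $(1-\alpha)$-quantile of $f(Z_1',u)$. Then the sign-flip test based on $f(\sqrt n\hat\delta_1,\sqrt n\hat\delta_2)$ has limiting power*
$$\Pr\{f(h+Z_1,h+Z_2)>q(h+Z_2)\}.$$
*This remains true for levels tending to $\alpha$. It also remains true if $f$ is jointly continuous in an additional $G$-invariant parameter that converges in probability to a constant.*

*Proof.* By (A1) and (A2), $\sqrt n(\hat\delta_1,\hat\delta_2)$ converges in law to $(h+Z_1,h+Z_2)$. If centred i.i.d. elements of $C$ satisfy the central limit theorem, then the conditional law of their randomly signed normalized sum converges in probability to the same limit (van der Vaart & Wellner, 1996, Theorem 2.9.6). The mean of the $d_j$ contributes only $\bar\epsilon h=o_p(1)$. Hence the conditional law of the flipped $\sqrt n\hat\delta_1$ converges to that of $Z_1'$.

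The support of $Z_1'$ is a linear space, so the support of $f(Z_1',u)$ is an interval. Its quantile is therefore unique, and is continuous under joint perturbation of the law, of $u$, of the level and of the parameter. Thus statistic and critical value converge jointly. In the limit they tie with probability zero. ∎

**Lemma 8.** *Let $\xi_1,\xi_1',\xi_2$ be independent Gaussian white noises on $L^2$. Consider sequences of self-adjoint trace-class operators $P$, Hilbert–Schmidt operators $Q$, vectors $u_1,u_2,u_3$ and numbers $m\ge0$. Put $\sigma^2=2\|P\|_{HS}^2+4\|Q\|_{HS}^2$ and*
$$\begin{aligned}
T&=m+\langle\xi_1,P\xi_1\rangle-\operatorname{tr}P+2\langle\xi_1,Q\xi_2\rangle+\langle u_1,\xi_1\rangle+\langle u_2,\xi_2\rangle,\\
T'&=\langle\xi_1',P\xi_1'\rangle-\operatorname{tr}P+2\langle\xi_1',Q\xi_2\rangle+\langle u_3,\xi_1'\rangle .
\end{aligned}$$
*Suppose $\|P\|+\|Q\|=o(\sigma)$, $\max_i\|u_i\|_2=o(\sigma+m)$ and $m/\sigma\to a\in[0,\infty]$. Then $T$ exceeds the conditional $(1-\alpha)$-quantile of $T'$ given $\xi_2$ with probability tending to $\Phi(a-z)$.*

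*Proof.* For independent standard normal $g_k$ and $j\ge2$, the $j$th cumulant of $\sum_k\{a_k(g_k^2-1)+b_kg_k\}$ is
$$2^{j-1}(j-1)!\sum_ka_k^j+2^{j-3}j!\sum_ka_k^{j-2}b_k^2 .$$
Such a sum is therefore asymptotically standard normal if its variance tends to one and $\max_k|a_k|\to0$.

The quadratic part of $T$ has variance $\sigma^2$, and the operator defining it has norm at most $\|P\|+\|Q\|$. Divided by $\sigma$, it is thus asymptotically standard normal. The linear part is $o_p(\sigma+m)$.

Given $\xi_2$, the variable $T'$ is centred with variance $2\|P\|_{HS}^2+\|2Q\xi_2+u_3\|_2^2$. Here $\|Q\xi_2\|_2^2=\|Q\|_{HS}^2+O_p(\|Q\|\|Q\|_{HS})$. If $a<\infty$, this variance is $\sigma^2(1+o_p(1))$. The conditional quantile is then $\sigma(z+o_p(1))$, which proves the claim. If $a=\infty$, the quantile is $o_p(m)$ by Chebyshev's inequality, whereas $T/m\to1$ in probability. ∎

Now let the errors be Gaussian, and let $\Pr_0$ denote the law of the data for $h_1=h_2=0$. Under $\Pr_0$, the relations $\langle Y_i,\Sigma_i^{1/2}u\rangle=\sqrt n\langle\hat\delta_i,u\rangle$, $u\in L^2$, define independent white noises $Y_1,Y_2$. Put $S=Y_1+F^*Y_2$.

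**Lemma 9.** *For $\vartheta\in L^2$, the density*
$$\exp\{\langle\vartheta,S\rangle-\tfrac12\langle\vartheta,(I+R)\vartheta\rangle\}\tag{6}$$
*with respect to $\Pr_0$ defines an alternative (1) with $h=\Sigma_1^{1/2}\vartheta$, where $h_1,h_2$ do not depend on $n$. Under it, $\xi_1=Y_1-\vartheta$ and $\xi_2=Y_2-F\vartheta$ are independent white noises. Every permutation test satisfies $\mathrm E_0[\varphi\mid Y_2]\le\alpha$.*

*Proof.* By the Cameron–Martin formula, (6) shifts each curve by its covariance with $\langle\vartheta,S\rangle$. Write these shifts as $h_1/\sqrt n$ and $h_2/\sqrt n$ for the members of a pair, and as $h_3/\sqrt n$ for an unpaired curve. The covariance of a single curve with $\sqrt n\hat\delta_i$ is $n^{-1/2}$ times a fixed kernel, so the $h_i$ do not depend on $n$.

The noises $Y_1,Y_2$ are shifted by $\vartheta$ and $F\vartheta$. Hence both $\sqrt n\hat\delta_i$ have mean $\Sigma_1^{1/2}\vartheta$. This says that $h_1-h_2=2h_3-h_1-h_2=\Sigma_1^{1/2}\vartheta$, so $h_3=h_1$, as (1) requires. The last claim follows from (2), because $\Pr_0$ and $\hat\delta_2$ are $G$-invariant. ∎

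Take a prior on $\vartheta$, and let $\ell$ be the corresponding mixture of the densities (6). By Lemma 9 and the Neyman–Pearson lemma applied given $Y_2$, no permutation test has greater average power than the test that compares $\ell$ with its conditional null quantile given $Y_2$. For valid tests, the same holds with the unconditional quantile. Neither bound depends on $n$. By Fatou's lemma,
$$\mathcal M(\Theta)\cdot\{\text{prior probability of }h\in\Theta\}\le\text{average power of the respective test}.\tag{7}$$

We also need finite-rank versions of the efficient estimator. Write $Z_i=\Sigma_i^{1/2}\xi_i$ and
$$Z_*=\Sigma_1^{1/2}(I+R)^{-1}(\xi_1+F^*\xi_2).$$
This process has covariance $\Sigma_*$ and is independent of $F\xi_1-\xi_2$. Moreover,
$$Z_1-Z_2=\Sigma_2^{1/2}(F\xi_1-\xi_2),\qquad Z_1-Z_*=\Sigma_1^{1/2}(I+R)^{-1}F^*(F\xi_1-\xi_2).$$
Hence $Z_*=Z_1-\mathrm E[Z_1\mid Z_1-Z_2]$. Conditioning on finitely many Fourier coefficients of $Z_1-Z_2$ instead gives $Z_B=Z_1+B(Z_2-Z_1)$ with a finite-rank operator $B:L^2\to C$. By martingale convergence in $C$, we can make $\mathrm E\|Z_B-Z_*\|_\infty^2$ arbitrarily small. The corresponding estimator satisfies
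$$\hat\delta_B=\hat\delta_1+B(\hat\delta_2-\hat\delta_1),\qquad\sqrt n\,\hat\delta_B\xrightarrow{d}h+Z_B.\tag{8}$$

### A.2 Proof of Proposition 1

Fix $\mathbf x$ and a finite set $\mathcal F$ of at least two curves that contains all curves in $\mathbf x$. Give $\mathcal F^2$ positive symmetric probabilities $p_{uv}$. The data then lie in a finite set and have probabilities
$$\pi_p(\mathbf x)=\prod_{j\le n_1}p_{x^{(c)}_{1j}x^{(c)}_{2j}}\ \prod_{j\le n_2}\sum_{v\in\mathcal F}p_{x^{(m)}_{1j}v}>0 .$$
The transition $\mathbf x\mapsto\mathbf x^1$ preserves every $\pi_p$, so it is a finite Markov chain whose communicating classes are closed. On each class the stationary measure is unique up to a factor. Thus $\pi_p(\mathbf y)/\pi_p(\mathbf x)$ does not depend on $p$ whenever $\mathbf y$ can be reached from $\mathbf x$.

Both polynomials are homogeneous of degree $n$, so they are proportional as polynomials in the variables $p_{uv}=p_{vu}$. The linear forms $p_{uv}$ and $\sum_vp_{uv}$ are pairwise non-proportional. By unique factorization, $\mathbf x$ and $\mathbf y$ contain the same unordered pairs and the same unpaired curves, with multiplicity. Hence $\mathbf y\in G\mathbf x$. The same argument applies to each $\mathbf x^k$.

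Given the orbit, the $J+1$ data sets are therefore still exchangeable, and $\mathbf x$ is uniform on it. The usual rank argument gives (2). ∎

### A.3 Proof of Theorem 2

A bound on the average over a subgroup at every data point implies (2), by summing over cosets. For $\varphi_{n,p}$ this bound holds for the swaps by construction. The average of $\|\hat K\|_{HS}^2$ over all swaps equals the invariant $v_n$. By Markov's inequality, the bootstrap branch is used for at most a fraction $n^{-1/2}$ of the swaps. So $\tilde\varphi_{n,p}$ also satisfies (2).

For part 1, note that $\hat w$ converges to a constant in $[0,\kappa_2]$. The $L^2$-norm of a shifted non-degenerate Gaussian element has no atoms. The same holds for the supremum norm, because the maximum of a continuous Gaussian process with everywhere positive variance on $[0,1]$ has none (Ylvisaker, 1968). Lemma 7 with $h=0$ gives the limit $\alpha$. Under a fixed alternative, $T_{n,p}/\sqrt n\to\|\eta_1-\eta_2\|_p$. The flipped version is at most $\kappa_2\|\eta_1-\eta_2\|_p+o_p(1)$, which proves consistency.

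For part 2, we have $v_n=O_p(1/n)$. Moreover, $\hat K$ is within $O_p(n^{-1/2})$ of the kernel
$$\gamma_1(s,t)-\gamma_2(s,t)+\gamma_{12}(s,t)-\gamma_{12}(t,s).$$
This kernel vanishes exactly under (A2). So the probability of the bootstrap branch tends to $0$ under (A2) and to $1$ otherwise. In the first case we argue as in part 1. In the second case we use that the tests of BPS have limiting size $\alpha$ and are consistent (their Theorems 2 and 3). ∎

### A.4 Proof of Corollary 4

Left and right multiplication by $R$ are commuting self-adjoint operators on the space of Hilbert–Schmidt operators. Let $\nu$ be their joint spectral measure at the vector $\Sigma_1$. By (4) and the definition of $\Sigma_*$,
$$\Lambda_c^2=\int d\nu,\qquad\Lambda_\pi^2=\int\frac{d\nu(x,y)}{1+x+y},\qquad\Lambda_*^2=\int\frac{d\nu(x,y)}{1+x+y+xy}.\tag{9}$$
By (A3), $R$ is injective, so $\nu$ gives no mass to the axes. This proves the strict inequalities. Formula (9) also shows that $\Lambda_*^2/\Lambda_\pi^2$ is a weighted average of
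$$1-\frac x{1+x}\cdot\frac y{1+y}$$
over points $x,y$ in the spectrum of $R$.

Put $r(\rho)=w(\rho)/(1-w(\rho))$. By (3), the hypothesis gives $r(\rho_+)\Sigma_2\preceq\Sigma_1\preceq r(\rho_-)\Sigma_2$. Hence the spectrum of $FF^*$ lies in $[r(\rho_+),r(\rho_-)]$. If $r(\rho_+)>0$, the injective operator $F$ is invertible. In either case the spectrum of $R$ lies in the same interval, and the bounds follow. In the proportional model $R=r(\rho)I$, which gives the last claim. ∎

### A.5 Proof of Theorem 3

Put $\lambda=\|\Sigma_1\|$ and $\Lambda=\Lambda_\pi$. Implied constants do not depend on $L$ or $h$. By (9), the three quantities $\Lambda_c,\Lambda_\pi,\Lambda_*$ have the same order, so $\lambda=o(\Lambda)$. We have $\|A\|\le\lambda$, and (4) gives
$$\|A\|_{HS}^2+2\|AF^*\|_{HS}^2=\Lambda^2.\tag{10}$$

**Upper bound for permutation tests.** Fix $a'>a$. Put $c=\sqrt2a'/\Lambda$ and $K=cA^{1/2}(I+R)A^{1/2}$, so that $\|K\|\to0$. Give $\vartheta$ the centred Gaussian prior with covariance
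$$\Pi=cA^{1/2}(I-K)^{-1}A^{1/2}.$$
Then $cA\preceq\Pi\preceq(1+o(1))cA$ and $\|\Pi\|\to0$. The variable $\|h\|_2^2=\langle\vartheta,\Sigma_1\vartheta\rangle$ has mean $\operatorname{tr}(\Pi\Sigma_1)\sim\sqrt2a'\Lambda$. Its variance is at most $2\|\Pi\|\lambda\operatorname{tr}(\Pi\Sigma_1)=o(\Lambda^2)$. So the prior probability of the alternative set tends to one.

Write $\vartheta=\sqrt cA^{1/2}\zeta$. Relative to white noise, $\zeta$ has density $\det(I-K)^{1/2}\exp(\langle\zeta,K\zeta\rangle/2)$. This cancels the quadratic term in (6), and therefore
$$\ell=\det(I-K)^{1/2}\exp\big(c\|A^{1/2}S\|_2^2/2\big).$$
Given $Y_2$, this is an increasing function of $\langle Y_1,AY_1\rangle+2\langle Y_1,AF^*Y_2\rangle$. The conditional test thus has the form of Lemma 8, with
$$P=A,\quad Q=AF^*,\quad u_1=2A(I+R)\vartheta,\quad u_2=2FA\vartheta,\quad u_3=2AR\vartheta .$$
By (4) and (10),
$$m=\langle\vartheta,(A+AR+RA)\vartheta\rangle=\|h\|_2^2,\qquad\sigma=\sqrt2\Lambda .$$
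Under the prior, $\mathrm E\|u_i\|_2^2=O(\|\Pi\|\|A\|_{HS}^2)=o(\Lambda^2)$. By Lemma 8, the power tends to $\Phi(a'-z)$ in prior probability. Apply (7) and let $a'\downarrow a$.

**Upper bound for valid tests.** Repeat the construction with $c=\sqrt2a'/\Lambda_*$ and with $A$ replaced by $A_*=(I+R)^{-1}\Sigma_1(I+R)^{-1}$. Now $\operatorname{tr}(A_*\Sigma_1)=\Lambda_*^2$, so $\|h\|_2^2$ concentrates at $\sqrt2a'\Lambda_*$. The mixture density is increasing in $\|A_*^{1/2}S\|_2^2=\|h+Z_*\|_2^2$. Lemma 8 applies with
$$P=\Sigma_*,\quad Q=0,\quad u_1=2\Sigma_*^{1/2}h,\quad u_2=u_3=0,\quad m=\|h\|_2^2,\tag{11}$$
and (7) gives the bound.

**Attainment by permutation tests.** The Bayes statistic above may involve unbounded operators, and its linear terms need not be small uniformly in $h$. We correct both problems.

Truncating $AF^*$ in the eigenbases of $\Sigma_1$ and $\Sigma_2$ gives a finite-rank operator $B$ such that $Q=\Sigma_1^{1/2}B\Sigma_2^{1/2}$ satisfies $\|Q-AF^*\|_{HS}\le\lambda$. Define
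$$D_0=I-B-B^*,\qquad H=D_0\Sigma_1D_0+B^*\Sigma_1B+B\Sigma_2B^*,\qquad D=D_0+\mu H,$$
where $\mu=(\lambda\Lambda)^{-1/2}$. We use the sign-flip test with
$$f(y,u)=\langle y,Dy\rangle+2\langle y,Bu\rangle .$$

Put $P_0=\Sigma_1^{1/2}D_0\Sigma_1^{1/2}=\Sigma_1-QF-F^*Q^*$. By (4), $\|P_0-A\|_{HS}=O(\lambda)$. Next,
$$\tilde H=\Sigma_1^{1/2}H\Sigma_1^{1/2}=P_0^2+(QF)^*QF+QQ^*$$
has operator norm $O(\lambda^2)$ and Hilbert–Schmidt norm $O(\lambda\Lambda)$. Hence $P=P_0+\mu\tilde H$ satisfies $\|P-A\|_{HS}=o(\Lambda)$. By (10), $\sigma\sim\sqrt2\Lambda$ and $\|P\|+\|Q\|=o(\sigma)$. Also $P\ne0$ for large $L$, so $f(y+Z_1,u)$ has no atoms.

By Lemma 7, the limiting power at any $h\in C$ has the form of Lemma 8, with these $P,Q$ and with
$$m=\|h\|_2^2+\mu\langle h,Hh\rangle,\quad u_1=2\Sigma_1^{1/2}(D+B)h,\quad u_2=2\Sigma_2^{1/2}B^*h,\quad u_3=2\Sigma_1^{1/2}Bh .$$
We have $\mu^2\|\Sigma_1^{1/2}Hh\|_2^2\le\mu^2\|\tilde H\|\langle h,Hh\rangle$ and $\mu^2\|\tilde H\|\to0$. Together with the definition of $H$, this yields
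$$\|u_i\|_2^2=O(\langle h,Hh\rangle)=O(m/\mu)=o(m\Lambda),$$
uniformly in $h$. On the alternative set, $m/\sigma\ge a-o(1)$. Applying Lemma 8 along subsequences shows that the infimum of the limiting power is at least $\Phi(a-z)-o(1)$.

In the proportional model, the limit of $\varphi_{n,2}$ is the test with $B=\frac w{1+w}I$ and $\mu=0$. Then $P=A$, $Q=AF^*$, $m=\|h\|_2^2$ and $\|u_i\|_2^2=O(\lambda m)$. The same conclusion follows.

**Attainment by valid tests.** Now choose $B$ in (8) such that the covariance $\Sigma_B$ of $Z_B$ satisfies $\|\Sigma_B-\Sigma_*\|_{HS}\le\lambda$. Let $q_\alpha(\Sigma)$ be the $(1-\alpha)$-quantile of the norm of a centred Gaussian element of $L^2$ with covariance $\Sigma$. It is jointly continuous in $\alpha$ and, for the trace norm, in $\Sigma$. By Lemma 8, used as in (11), it suffices to find for each $L$ valid tests with limiting power
$$\Pr\{\|h+Z_B\|_2>q_\alpha(\Sigma_B)\}.\tag{12}$$

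Fix an orthonormal basis of $L^2$. For $k\ge2$, let $\psi_k$ be the metric projection onto the ball of radius $k$ in the span of the first $k$ basis vectors. Apply $\psi_k$ to every curve. Let $V_{n,k}$ be the resulting version of $\sqrt n\hat\delta_B$, and let $\hat\Sigma_{n,k}$ be its plug-in covariance estimator from the two independent samples. Reject if
$$\|V_{n,k}\|_2>q_{\alpha-\alpha/k}(\hat\Sigma_{n,k})+1/k .$$

Fix $k$ and take any sequence of laws of $\mathbf X$ with equal marginals. Then $V_{n,k}$ has mean zero. It is a normalized sum of independent, uniformly bounded vectors in a fixed finite-dimensional space. Pass to a subsequence along which its covariance converges. Lindeberg's theorem and the law of large numbers bound the limiting rejection probability by $\alpha-\alpha/k$.

Consequently there are increasing numbers $\bar n_k$ such that the test has level $\alpha$ under all these laws for $n\ge\bar n_k$. Use $k_n=\max\{k:\bar n_k\le n\}$, and never reject if this set is empty. These tests are valid, and $k_n\to\infty$.

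It remains to compute their power under (1). The maps $\psi_k$ are 1-Lipschitz, fix the origin and converge pointwise to the identity. Hence $\mathrm E\|\psi_{k_n}(X_i)-X_i\|_2^2\to0$ for both components $X_i$ of $\mathbf X$. It follows that the centred versions of $V_{n,k_n}$ and $\sqrt n\hat\delta_B$ differ by $o_p(1)$. By the Cauchy–Schwarz inequality and the law of large numbers, $\hat\Sigma_{n,k_n}\to\Sigma_B$ in trace norm, in probability. Finally, with $Y=\eta+e_1\overset d=\eta+e_2$,
$$\mathrm EV_{n,k_n}=\mathrm E\,\sqrt n\{\psi_{k_n}(Y+h_1/\sqrt n)-\psi_{k_n}(Y+h_2/\sqrt n)\}.$$
The integrand has norm at most $\|h\|_2$. For fixed $Y$ and large $n$, it equals the orthogonal projection of $h$ onto the first $k_n$ basis vectors. So the mean tends to $h$, and (12) follows. ∎

### A.6 Proof of Theorem 5

**Known direction.** Given $Y_2$, the density (6) is increasing in $\langle\vartheta,Y_1\rangle$. Thus (7), with a point prior, gives the bound $\Phi(\|\vartheta\|_2-z)$. By Lemma 7, the sign-flip test based on $\langle v,\hat\delta_1\rangle$ has limiting power $\Phi(\langle v,h\rangle/\|\Sigma_1^{1/2}v\|_2-z)$. This approaches the bound as $\Sigma_1^{1/2}v\to\vartheta$.

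**Supremum norm, $b<1$.** Put $\tau=bm_*$. Under $\Pr_0$, the variables $\langle\vartheta,S\rangle$ form a closed linear space that contains every $Z_*(t)$. Choose $\vartheta_i$ with $\langle\vartheta_i,S\rangle=\tau Z_*(t_i)$. The corresponding alternative has $h=\tau\Sigma_*(\cdot,t_i)\in\Theta$ and density $\ell_i=\exp\{\tau Z_*(t_i)-\tau^2/2\}$. Let
$$\ell=\frac1N\sum_i\ell_i,\qquad\tilde\ell=\frac1N\sum_i\ell_i\mathbf 1\{Z_*(t_i)\le\tau+\sqrt\tau\}.$$
Then $\mathrm E_0\tilde\ell=\Phi(\sqrt\tau)\to1$, and
$$\mathrm E_0\tilde\ell^2\le\exp\Big\{\tau^2\max_{i\ne j}|\Sigma_*(t_i,t_j)|\Big\}+N^{-1}\exp(\tau^2/2+\tau^{3/2})\to1 .$$
Since $\ell\ge\tilde\ell$ and $\mathrm E_0\ell=1$, we obtain $\mathrm E_0|\ell-1|\to0$. By (7), $\limsup\mathcal M^*(\Theta)\le\alpha$. The constant test shows that $\mathcal M^\pi(\Theta)\ge\alpha$.

**Supremum norm, $b>1$.** Choose $\varepsilon>0$ with $b'=b-(1-\varepsilon)^{-1/2}>0$, and choose $B$ in (8) with $\mathrm E\|Z_B-Z_*\|_\infty\le1$. Compute $\hat\delta_B$ from the first $\lfloor(1-\varepsilon)n_i\rfloor$ observations of each kind. Then $\sqrt n\hat\delta_B=h+W_n$, where $W_n$ converges in law to $Z_B/\sqrt{1-\varepsilon}$.

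Let $\hat t$ be the smallest maximizer of $|\hat\delta_B|$, and let $\varsigma$ be the sign there. If $t_h$ maximizes $|h|$, then
$$\varsigma h(\hat t)\ge\|h+W_n\|_\infty-\|W_n\|_\infty\ge\|h\|_\infty-|W_n(t_h)|-\|W_n\|_\infty .$$
Gaussian concentration gives $\|Z_*\|_\infty=m_*+O_p(1)$. Hence, as $n\to\infty$ and then $L\to\infty$, the event $\varsigma h(\hat t)\ge b'm_*/2$ has probability tending to one, uniformly over $\Theta$.

Let $\mathcal J$ index the remaining pairs, and reject if
$$\varsigma\sum_{j\in\mathcal J}d_j(\hat t)>\Big\{\alpha^{-1}\sum_{j\in\mathcal J}d_j(\hat t)^2\Big\}^{1/2}.$$
Chebyshev's inequality for the swaps in $\mathcal J$ shows that this is a permutation test.

To find its power, condition on the first part and divide both sides by $|\mathcal J|^{1/2}$. Since $\kappa_1\Sigma_1\preceq\Sigma_*$, we have $\operatorname{Var}d_j(t)\le1$. On the event above, the left side has variance at most one and mean at least $\sqrt{\varepsilon\kappa_1}\,b'm_*/2$, which tends to infinity with $L$. The square of the right side has mean at most $(1+\|h\|_\infty^2/n)/\alpha$. So the limiting power tends to one uniformly over $\Theta$.

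**The test $\varphi_{n,\infty}$.** In the proportional model, $(1-w)Z_1+wZ_2$ has the law of $Z_*$. In the limit of Lemma 7, the observed statistic is therefore distributed as $\|Z_*+h\|_\infty$. The flipped statistic is distributed, unconditionally, as $\|Z_*+wh\|_\infty$.

The function $g(u)=\mathrm E\|Z_*+uh\|_\infty$ is convex, with $g(0)=m_*$ and $g(1)\ge\|h\|_\infty$. Hence, for $h\in\Theta$,
$$g(1)-g(w)\ge(1-w)(b-1)m_*=:2\Delta .$$
Let $y=(g(1)+g(w))/2$. By Gaussian concentration, the observed statistic is at most $y$ with probability at most $e^{-\Delta^2/2}$. The flipped statistic exceeds $y$ with at most the same probability. By Markov's inequality, its conditional quantile then exceeds $y$ with probability at most $e^{-\Delta^2/2}/\alpha$. The limiting type II error is thus at most $(1+1/\alpha)e^{-\Delta^2/2}\to0$. ∎

### A.7 Proof of Proposition 6

The entry for $\varphi_{n,2}$ follows from Section A.5 and Corollary 4. For the complete-case test, use Lemmas 7 and 8 with $P=\Sigma_1$ and $Q=0$.

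In the proportional model, $\Sigma_*=(1-w)\Sigma_1=w\Sigma_2$. Hence $\sqrt n(\hat\delta_1,(\hat\delta_1+\hat\delta_2)/2)$ has a Gaussian limit with mean $h\mathbf 1$, where $\mathbf 1=(1,1)^\top$, and covariance $M\otimes\Sigma_*$, where
$$M=\frac1{1-w}\begin{pmatrix}1&1/2\\1/2&1/(4w)\end{pmatrix}.$$
Up to constant factors, the weight matrices $\Xi$ of $I_W$, $I_A$ and $I_M$ converge to $M^{-1}$, the identity and $(\operatorname{diag}M)^{-1}$. The bootstrap critical values are unaffected by the mean functions and converge to the limiting null quantiles (BPS, Theorem 3).

Apply Lemma 8 on $L^2\oplus L^2$ with $P=M^{1/2}\Xi M^{1/2}\otimes\Sigma_*$, $Q=0$ and $m=\mathbf 1^\top\Xi\mathbf 1\,\|h\|_2^2$. This gives
$$\mathrm{eff}=\mathbf 1^\top\Xi\mathbf 1\big/\{\operatorname{tr}((\Xi M)^2)\}^{1/2},$$
and substitution yields the table.

The comparison with $I_W$ is immediate. The comparison with $I_A$ is equivalent to $88w^3-40w^2+w+1>0$. On $[0,1]$, this cubic is smallest at $w=(80+\sqrt{5344})/528$, where it exceeds $0.07$. ∎
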